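\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\TA}{T_{\mathcal{A}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Polylogarithmic Runtime Bounds for a Coevolutionary Algorithm on Impartial Games with Compact Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play is used on games whose positions are too numerous to list, so the strategies it trains must generalise from one position to another. Existing runtime analysis of coevolutionary algorithms on combinatorial games does not reach this setting, as it gives every position its own gene. Benford and Lehre named the analysis of compact representations as a long-term goal.

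We prove such an analysis for the algorithm they studied, UMDA with binary tournament selection. For a general class of representations, UMDA finds a perfect strategy within a number of games that is polynomial in the size of the representation and in the reciprocal of a single probability, which we call the exposure. The number of positions $n$ does not enter the bound. For Turning Turtles, this replaces the bound $n^{O(\log n)}$ by $(\log n)^{O(1)}$. Trained from random starts with one additional Nim heap, UMDA learns the Sprague-Grundy function of every coin-turning game, and hence of every sum of explicitly given games, in time polynomial in the size of the rules. In the same setting, any algorithm that trains against a perfect opponent can need $\Omega(n)$ games. Finally, UMDA learns Nim in polynomial time using a representation that is not supplied with nim-addition.
\end{abstract}

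\section{Introduction}\label{sect:introduction}

A coevolutionary algorithm (CoEA) trains game playing agents by making them compete and breeding from the winners. It needs neither expert games nor a fixed opponent. The hope behind the method is that an arms race will develop, in which each advance by the population supplies the opposition needed for the next. This matters most when the game is too large to be solved position by position. In that case an individual is a small model, such as an evaluation function, and the lessons of a few games must carry over to positions that never appear in training.

The first runtime analysis of a CoEA on combinatorial games is due to Benford and Lehre~\cite{BL-general}. They showed that the Univariate Marginal Distribution Algorithm (UMDA) with binary tournament selection solves any impartial game with $n$ positions in $n^{O(\overline{s})}$ games, where $\overline{s}$ is an invariant called switchability. Their strategies list a move for every position, so that merely writing one down takes time $\Omega(n)$. They concluded by setting the long-term goal of analysing representations that remain usable when the number of positions is exponential. That goal is the subject of this paper.

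To see what changes, consider Turning Turtles. It is played on a row of coins numbered from $1$. A move turns one coin from heads to tails and optionally flips one coin to its left, and a player with no move loses. A compact strategy is a table that gives each coin a value. It tries to move to a position in which the values of the heads have nim-sum (bitwise exclusive or) zero. Here are two tables at the position with heads $\{1,2,4,5\}$.
\begin{center}
\begin{tabular}{ll}
Table \texttt{12345} & turns coin $2$, leaving $\{1,4,5\}$, and goes on to win.\\
Table \texttt{12343} & may turn coin $4$, leaving $\{1,2,5\}$, to which $\{1,2,3\}$ is a winning reply.
\end{tabular}
\end{center}
The first table is perfect. But each entry now affects half of all positions, and errors can cancel. For example, \texttt{12323} evaluates $\{1,4,5\}$ correctly, and ceases to do so when its fourth entry is corrected. Selection may therefore favour wrong entries, and may undo entries that were already right. The argument of~\cite{BL-general} depends on a correct move at one position never interfering with play at the positions that follow it, and has no counterpart for shared entries.

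Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:games}) shows that UMDA overcomes this interference, provided its tables start empty and can grow.

\begin{theorem}[Corollary~\ref{cor:games}, informal version]\label{thm:informal}
Suppose that strategies for a game are tables of at most $m$ entries, each taking at most $r$ values. Suppose that the prefixes of some table play perfectly in an increasing sequence of endgames, and that a table of a given length evaluates only the corresponding endgames. Then, with high probability, UMDA finds this table within $(mr)^{O(1)}\delta^{-2}$ games, where $\delta$ is the probability that a game exposes a faulty table.
\end{theorem}

The representations are defined in Section~\ref{sect:games} and the exposure $\delta$ in Section~\ref{sect:exposure}. The algorithm is that of~\cite{BL-general}. It learns only who won, and it is given no schedule for lengthening its tables. We obtain the following consequences.
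\begin{itemize}
\item UMDA learns the Sprague-Grundy function of every coin-turning game in time polynomial in the size of its rules (Proposition~\ref{prop:coins}). Each tournament is a single game, played from a random position with one Nim heap added. This covers Kayles and all other octal games. It also solves a sum of games with $n_1,\ldots,n_k$ positions in $(\sum_i n_i)^{O(1)}$ games, although the sum has $\prod_i n_i$ positions.
\item In the same setting, every algorithm that trains against a perfect opponent needs $\Omega(n)$ games on some instance for which UMDA needs $(\log n)^{O(1)}$ (Proposition~\ref{prop:teacher}).
\item On Turning Turtles, played from the usual start with nothing added, UMDA needs $(\log n)^{O(1)}$ games (Proposition~\ref{prop:turtles}). The bound in~\cite{BL-general} is $n^{O(\log n)}$.
\item On Nim, UMDA learns perfect play in polynomial time with a representation that contains no arithmetic, so that nim-addition is itself evolved (Proposition~\ref{prop:nim}).
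\end{itemize}

These results are about what coevolution can do, and are not a practical recipe. The exponent in Theorem~\ref{thm:informal} is very large, and we have not tried to reduce it. The games in our applications can also be solved quickly by dynamic programming on their rules, and the choice of a representation encodes knowledge about the game. What is new is that selection by wins and losses alone provably finds a perfect compact strategy, while visiting a vanishing fraction of the positions.

After reviewing related work and fixing notation, we describe the representations in Section~\ref{sect:games} and the algorithm in Section~\ref{sect:umda}. Section~\ref{sect:exposure} introduces exposure, Section~\ref{sect:main} proves the main result, and Section~\ref{sect:applications} contains the applications.

\subsection{Related work}

\textbf{Compact strategies for game playing.} Pollack and Blair~\cite{PB} coevolved evaluation functions for Backgammon, comparing players from both sides of the same dice rolls. We use a similar pairing in the proof of Lemma~\ref{lm:exposure}. Starting from minimal genomes and letting them grow is the complexification principle of Stanley and Miikkulainen~\cite{SM}, who supported it experimentally. Nim has been attacked by coevolution~\cite{RB-methods} and by genetic programming with exclusive or as a primitive~\cite{O}. Zhou and Riis~\cite{ZR} found that AlphaZero-style training deteriorates quickly on larger Nim boards, and Riis~\cite{R} studied which networks can represent perfect play. The loss of gradient against a much stronger opponent is a familiar observation~\cite{WP}, of which Proposition~\ref{prop:teacher} is a rigorous instance. Its proof rests on the difficulty of finding a hidden parity, which also underlies Valiant's theorem that parities are not evolvable~\cite{V}.

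\textbf{Runtime analysis of coevolutionary algorithms.} Runtime bounds for competitive coevolution are known for benchmarks such as \textsc{Bilinear}~\cite{L} and \textsc{Diagonal}~\cite{LL}, and for a class of symmetric zero-sum games~\cite{BL-symmetric}. The closest work to ours is~\cite{BL-general} and its sequel~\cite{BL-diverse}, which sharpens the polynomial bound for a game called Reciprocal LeadingOnes by means of a stabilising operator. We know of no earlier runtime bound for a CoEA on a combinatorial game that is sublinear in the number of positions. Rosin and Belew~\cite{RB-competitive} proved bounds for an abstract form of competitive learning, but assumed a subroutine that finds strategies defeating given opponents. Learning backwards from the endgame is a standard idea (see, for example,~\cite{BKNS}), and our proof proceeds level by level, as do analyses of UMDA on \textsc{LeadingOnes}~\cite{DK}. The difference from \textsc{LeadingOnes} is that later entries can reverse the direction of selection on earlier ones.

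\subsection{Notation}

We write $[k]=\{1,\ldots,k\}$, use $\oplus$ for the nim-sum and $\sd$ for symmetric difference, and take logarithms to base $e$. Given finite sets $\Sigma_1,\ldots,\Sigma_m$, a \emph{table} is an element $u$ of $\Sigma_1\times\dots\times\Sigma_\ell$ for some $0\le\ell\le m$, and its \emph{length} is $|u|=\ell$. The prefix of length $\ell$ of a table $w$ is $w^\ell$, and $us$ is the table $u$ with the symbol $s$ appended. Throughout, $r\ge2$ is an upper bound for $|\Sigma_1|,\ldots,|\Sigma_m|$.

\section{Impartial combinatorial games}\label{sect:games}

An \emph{impartial game} $G$ is a finite acyclic directed graph on a set $V$ of positions. The out-neighbours of a position are its \emph{options}. The players alternately move to an option, and a player who must move from a sink loses. The starting position is drawn from a given distribution on the non-sink positions, which may be concentrated on one position.

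The \emph{Sprague-Grundy value} $h(v)$ is the least non-negative integer that is not the value of an option of $v$. We call $v$ \emph{losing} if $h(v)=0$ and \emph{winning} otherwise, so a position is winning exactly when it has a losing option. In a sum of games, where each move is made in one component, the value is the nim-sum of the values of the components, and a Nim heap of size $y$ has value $y$~\cite{B,BCG}. A set of positions is \emph{closed} if it contains all options of its members.

\subsection{Layered representations}

We consider strategies that classify positions and look one move ahead.

\begin{definition}\label{def:layered}
A \emph{layered representation} for $G$ consists of the following.
\begin{enumerate}[label={\upshape\bfseries A\arabic*}]
\item Closed sets $V_0\subseteq V_1\subseteq\dots\subseteq V_m\subseteq V$, where $V_0$ contains every sink.
\item Sets $\Sigma_1,\ldots,\Sigma_m$ and, for each table $u$, a subset of $V_{|u|}$ whose members are said to be \emph{marked} by $u$.
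\item A \emph{target} table $w$ of length $m$ such that, for each $0\le\ell\le m$, the prefix $w^\ell$ marks exactly the losing positions in $V_\ell$.
\item For each non-sink position, a probability distribution on its options, called the \emph{default move}.
\end{enumerate}
A table plays by moving to a uniformly random marked option if it has one, and by making the default move otherwise.
\end{definition}

A table thus marks the positions it believes to be losing, and a short table has no opinion outside a small endgame. Since $V_\ell$ is closed, $w^\ell$ wins against any opponent once it is to move at a position with a losing option in $V_\ell$. In particular, $w$ plays perfectly on $V_m$. The target is used only in the analysis and is not known to the algorithm.

\section{UMDA}\label{sect:umda}

UMDA searches a product of finite sets, so we need to encode tables of different lengths by strings of one length. Fix an integer $K\ge r$. A \emph{genome} $x$ has two loci at each \emph{level} $j\in[m]$: a \emph{switch}, with values in $\{0,\ldots,K-1\}$, and an \emph{entry}, with values in $\Sigma_j$. A switch is \emph{on} if its value is $0$. The table $\overline{x}$ of $x$ consists of the entries at the levels before the first switch that is off. As UMDA begins with the uniform distribution, a large $K$ ensures that almost all of the initial tables are empty.

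Tables are compared by a \emph{match} of $\tau$ independent games, where $\tau$ is odd and the first move of each game is assigned by a fair coin. Each game won scores a point. We also allow an even \emph{handicap} $\eta\ge0$, which is added to the score of the longer table when the lengths differ. The table with the higher score wins the match. The handicap is zero except in Section~\ref{sect:nim}. The \emph{advantage} of $u$ over $u'$ is
\[
D(u,u')=2\,\prob(\text{$u$ wins a match against $u'$})-1,
\]
so that $D(u,u')=-D(u',u)\in[-1,1]$.

The algorithm keeps all frequencies at or above a margin $\gamma$, using the operator from~\cite{BL-general}, which adapts that of~\cite{BDK}. For a distribution $q$ on a set $S$ with $\gamma|S|<1$, let $\beta^-=\sum_s\max\{\gamma-q(s),0\}$ and $\beta^+=\sum_s\max\{q(s)-\gamma,0\}$. Then $\pi_\gamma(q)$ is the distribution
\[
\pi_\gamma(q)(s)=\gamma+(1-\beta^-/\beta^+)\max\{q(s)-\gamma,0\}.
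\]

\begin{algorithm}[ht]
\caption{UMDA with binary tournament selection~\cite{BL-general}}\label{alg:umda}
\begin{algorithmic}[1]
\Require Parameters $\mu\in\mathbb{N}$ and $\gamma>0$.
\State At each locus, let $p_0$ be the uniform distribution.
\For{$t=0,1,2,\ldots$}
\For{$i\in[\mu]$}
\State Sample genomes $x$ and $y$, drawing every locus independently from $p_t$.
\State Play a match between $\overline{x}$ and $\overline{y}$, and let $P_{t+1}(i)$ be the winning genome.
\EndFor
\State At each locus, let $q_{t+1}$ be the empirical distribution of $P_{t+1}$ and set $p_{t+1}=\pi_\gamma(q_{t+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

When $\tau=1$ and $\eta=0$, a tournament is one game between two sampled individuals, as in~\cite{BL-general}. (The coin has no effect there, because $x$ and $y$ are exchangeable.) The next two lemmas describe one generation. The first is essentially~\cite[Lemma~3.1]{BL-general}.

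\begin{lemma}\label{lm:margin}
If $\gamma|S|\le1/2$, then $\beta^-\le\gamma|S|$ and, for every $s\in S$,
\[
(1-2\beta^-)\,q(s)\le\pi_\gamma(q)(s)\le\max\{\gamma,q(s)\}.
\]
In particular, $\pi_\gamma(q)=q$ if $q(s)\ge\gamma$ for every $s$.
\end{lemma}
\begin{proof}
The bound on $\beta^-$ is immediate, and $\beta^+=1-\gamma|S|+\beta^-$ gives $\beta^-/\beta^+\le\min\{1,2\beta^-\}$. If $q(s)\le\gamma$, then $\pi_\gamma(q)(s)=\gamma$. Otherwise, $\pi_\gamma(q)(s)$ lies between $(1-\beta^-/\beta^+)q(s)$ and $q(s)$.
\end{proof}

\begin{lemma}\label{lm:selection}
Let $x$ and $y$ be independent samples from a product distribution in which switch $j$ is on with probability $o_j$. Fix a locus and a symbol $s$ of frequency $p(s)>0$ at that locus, and let
\[
\alpha(s)=\E[D(\overline{x},\overline{y})\mid\text{$x$ has $s$ at this locus}].
\]
\begin{enumerate}[label={\upshape\bfseries B\arabic*}]
\item\label{sel1} The winner of a match between $x$ and $y$ has $s$ at this locus with probability $p(s)(1+\alpha(s))$.
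\item\label{sel2} If the locus is switch $j$, then $|\alpha(s)|\le2o_1\cdots o_{j-1}$. If it is entry $j$, then $|\alpha(s)|\le2o_1\cdots o_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability that $x$ has $s$ and wins is $p(s)(1+\alpha(s))/2$. The same is true of $y$, which proves~\ref{sel1}. Let $x^*$ be obtained from $x$ by overwriting the locus with $s$. By antisymmetry $\E[D(\overline{x},\overline{y})]=0$, and so
\begin{equation}\label{eq:overwrite}
\alpha(s)=\E[D(\overline{x^*},\overline{y})-D(\overline{x},\overline{y})].
\end{equation}
Overwriting switch $j$ changes the table only if the first $j-1$ switches are on, and overwriting entry $j$ changes it only if the first $j$ are on. This proves~\ref{sel2}.
\end{proof}

\section{Exposure}\label{sect:exposure}

Switchability measures how hard it is to make a game pass through one specified position. When there are exponentially many positions, most are exponentially unlikely to be seen. For a compact strategy, however, it is enough to reach any one of the many positions at which a given fault matters.

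The \emph{default line} is the random sequence of positions obtained by drawing a starting position and making default moves until a sink is reached. For $\ell\in[m]$, the \emph{$\ell$-gateway} is the first position on the default line that has a losing option in $V_\ell$. It exists because every sink is a losing position in $V_0$.

\begin{definition}\label{def:exposure}
For a table $u$ with $|u|\le\ell$, let $e_\ell(u)$ be the probability that $u$, if asked to move from the $\ell$-gateway, moves to a winning position in $V_\ell$. The \emph{exposure} $\delta$ of the representation is the minimum of $e_\ell(u)$ over all $\ell\in[m-1]$ and all $u\ne w^\ell$ with $|u|\le\ell$. We write $\delta_=$ for the same minimum restricted to $|u|=\ell$. An empty minimum is taken to be $1$.
\end{definition}

Exposure concerns a single move at the end of a sequence of default moves, which makes it straightforward to estimate. It nevertheless controls the outcome of an entire game.

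\begin{lemma}\label{lm:exposure}
Let $\ell\in[m]$ and $|u|\le\ell$. If the first move is assigned by a fair coin, then $w^\ell$ wins a game against $u$ with probability at least $(1+e_\ell(u))/2$.
\end{lemma}
\begin{proof}
Sample the default line up to the $\ell$-gateway $z$, and let both players take their default moves from this line for as long as the game follows it. Before $z$, the table $w^\ell$ has no marked option, so it stays on the line. If $u$ has a marked option on one of its turns before $z$, then it moves to a position in $V_\ell$. By the definition of $z$, that position is winning, and so $w^\ell$ wins. Otherwise the game reaches $z$.

Given the line, exactly one of the two outcomes of the coin would make $w^\ell$ the player to move at $z$. Under that outcome, $w^\ell$ wins whether or not $z$ is reached. Under the other, $w^\ell$ wins if $u$ uses a marked option before $z$, and also if $u$ moves from $z$ to a winning position in $V_\ell$. Averaging over the coin and the line gives the result.
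\end{proof}

Lemma~\ref{lm:exposure} says nothing about tables longer than $\ell$. These may well defeat $w^\ell$ even when their entries are wrong, as we will see in Section~\ref{sect:coins}.

\section{Main result}\label{sect:main}

We measure runtime in games played. If $\mathcal{A}$ is described by Algorithm~\ref{alg:umda}, let
\[
\TA=\mu\tau\cdot\min\{t:\text{some genome in $P_t$ has table $w$}\}.
\]
Our main theorem uses nothing about the game except two properties of the advantage. It assumes that each prefix of the target beats all rivals that are no longer than itself. All other comparisons are arbitrary, and in particular may be intransitive.

\begin{theorem}\label{thm:main}
There is a constant $C>0$ such that the following holds. Suppose that $w$ is a table of length $m$ with these properties.
\begin{enumerate}[label={\upshape\bfseries C\arabic*}]
\item\label{ladder} For each $\ell\in[m-1]$, we have $D(w^\ell,u)\ge1/2$ for every table $u\ne w^\ell$ with $|u|\le\ell$.
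\item\label{top} We have $D(w,u)\ge0$ for every table $u$.
\end{enumerate}
Let $\mathcal{A}$ be described by Algorithm~\ref{alg:umda}, where $K\ge(mr)^C$, $\gamma=K^{-2}$ and $\mu\ge K^{14}$. Then
\[
\prob[\TA>\mu\tau K^3]\le e^{-K}.
\]
If the inequality in~\ref{ladder} also holds for $\ell=m$, then with probability at least $1-e^{-K}$ there is some $t\le K^3$ such that a sample from $p_t$ has table $w$ with probability at least $1-K^{-1/5}$.
\end{theorem}

We first give the idea of the proof. Suppose that the population has settled on $w^{\ell-1}$. Write $o$ for the frequency with which switch $\ell$ is on, and $a$ for the frequency of the correct entry $w_\ell$. Neither need increase. The switch is selected against while most entries at level $\ell$ are harmful, and $w_\ell$ can lose ground to a wrong entry that does better against $w^{\ell-1}$. Meanwhile the tables with wrong entries at level $\ell$ can reward errors at earlier levels, and can encourage further growth on top of a faulty prefix.

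The key point is that the potential $o+\frac32\log a$ increases in each generation by an amount proportional to $o$, until level $\ell$ is nearly settled. The rate at which damage spreads to other levels is also proportional to $o$. As the potential has only $O(\log r)$ room to increase, the total damage is a factor of $r^{O(1)}$, however long the process takes. Switch $\ell+1$ starts at a frequency of about $1/K$, and so it is still almost always off when level $\ell$ settles. This leaves time for selection to repair the earlier levels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\lambda=K^{1/10}$, $L=200+300\log(2r)$ and $B=\lceil7\log\lambda\rceil$. Since $mr\ge2$, we can choose $C$ so that
\begin{equation}\label{eq:lambda}
\lambda\ge e^{3L+2}\qquad\text{and}\qquad\lambda\ge6m(L+B).
\end{equation}
In particular, $\lambda\ge\max\{10^5,6r,6m\}$.

Given $p_t$, the members of $P_{t+1}$ are independent. Consider the event that, for every $t<K^3$, the proportion of $P_{t+1}$ having any given symbol at any given locus, and the proportion having table $w$, are each within $\gamma^3$ of their expectations given $p_t$. By Theorem~\ref{thm:hoeffding} and a union bound, this fails with probability at most $2K^3(2mK+1)e^{-2K^2}\le e^{-K}$. We assume from now on that it holds. The rest of the argument is deterministic.

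When discussing one generation, we omit $t$, write $q$ for $q_{t+1}$, and use a prime for values in generation $t+1$. Since every frequency is at least $\gamma$, property~\ref{sel1} gives
\begin{equation}\label{eq:update}
|q(s)-p(s)(1+\alpha(s))|\le\gamma^2p(s)
\end{equation}
for each symbol at each locus. Lemma~\ref{lm:margin} then gives
\begin{equation}\label{eq:growth}
p'(s)\le p(s)\bigl(1+|\alpha(s)|+\gamma^2\bigr).
\end{equation}
Let $o_j$ be the frequency with which switch $j$ is on, with $o_{m+1}=0$. Let $a_j$ be the frequency of $w_j$ at entry $j$, and define
\[
b_\ell=\sum_{j\in[\ell]}\bigl((1-o_j)+(1-a_j)\bigr),\qquad \Phi_\ell=o_\ell+\tfrac32\log a_\ell.
\]
Thus $b_\ell$ is the total frequency of incorrect symbols in the first $\ell$ levels, and $b_0=0$. Let $k=m$ if the inequality in~\ref{ladder} holds for $\ell=m$, and let $k=m-1$ otherwise. We will use two claims, whose proofs are deferred.

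\begin{claim}\label{clm:repair}
If $0\le\ell\le k$ and $b_\ell\le1/9$, then $b_\ell'\le(0.7+3o_{\ell+1})\max\{b_\ell,\lambda^{-2}\}$.
\end{claim}

\begin{claim}\label{clm:potential}
If $\ell\in[k]$, $b_{\ell-1}+o_{\ell+1}\le1/\lambda$ and $o_\ell a_\ell\le19/20$, then $\Phi_\ell'\ge\Phi_\ell+o_\ell/200$.
\end{claim}

Say that a generation is \emph{$\ell$-settled} if the following conditions hold.
\begin{enumerate}[label={\bfseries D\arabic*}]
\item\label{set1} $b_\ell\le\lambda^{-2}$ and $o_{\ell+1}\le\lambda^{-2}$.
\item\label{set2} $o_j\le e^{\ell/(2m)}/K$ for every $j\ge\ell+2$.
\item\label{set3} For every $j\ge\ell+1$, each symbol at entry $j$ has frequency at least $(1-\frac{\ell}{2m})/r$.
\end{enumerate}
Generation $0$ is $0$-settled. We show that, for $\ell\in[k]$, an $(\ell-1)$-settled generation is followed by an $\ell$-settled one within $LK^2+B$ generations. By~\eqref{eq:lambda}, these periods add up to at most $\lambda K^2\le K^3-1$ generations, so~\eqref{eq:update} is available throughout.

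Fix $\ell$, and abbreviate $o=o_\ell$, $b=b_{\ell-1}$ and $c=o_{\ell+1}$. In the $(\ell-1)$-settled generation we have $b\le\lambda^{-2}$, $c\le2/K$ and $a_\ell\ge1/(2r)$. We divide what follows into two stages.

\textbf{Stage 1: until $oa_\ell>19/20$.} Let $\sigma$ be the sum of the values of $o$ over the generations of this stage completed so far. We show by induction that $\sigma\le L$, that $\Phi_\ell$ has increased by at least $\sigma/200$, and that
\begin{equation}\label{eq:damage}
b\le e^{3\sigma}\lambda^{-2},\qquad c\le2e^{3\sigma}/K.
\end{equation}
These statements hold initially. If they hold in some generation of the stage, then $b+c\le1/\lambda$ by~\eqref{eq:lambda}. Claim~\ref{clm:repair}, applied at level $\ell-1$, gives $b'\le e^{3o}\max\{b,\lambda^{-2}\}$. By~\ref{sel2} and~\eqref{eq:growth}, we have $c'\le c(1+2o+\gamma^2)\le e^{3o}c$. Hence~\eqref{eq:damage} is preserved. By Claim~\ref{clm:potential}, $\Phi_\ell$ increases by at least $o/200$. Since $\Phi_\ell$ began at no less than $-\frac32\log(2r)$ and never exceeds $1$, the new value of $\sigma$ is at most $200(1+\frac32\log(2r))=L$. This completes the induction. As $o\ge\gamma$, the stage lasts at most $LK^2$ generations.

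\textbf{Stage 2: the next $B$ generations.} At the start of this stage, $o$ and $a_\ell$ both exceed $19/20$, and so $b_\ell\le1/\lambda+1/10\le1/9$. By~\eqref{eq:growth}, $c$ grows by a factor of at most $2+\gamma^2<e$ in each generation. Therefore, throughout both stages,
\begin{equation}\label{eq:c}
c\le2e^{3L}e^{B}/K\le2e^{3L+1}\lambda^{-3}\le\lambda^{-2}.
\end{equation}
Claim~\ref{clm:repair}, now applied at level $\ell$, shows that $b_\ell'\le\frac34\max\{b_\ell,\lambda^{-2}\}$ in each generation of the stage. Since $(3/4)^B\le\lambda^{-2}$, condition~\ref{set1} holds at its end.

It remains to check the later loci, which exist only if $\ell<m$. For entries $j\ge\ell+1$ and switches $j\ge\ell+2$, property~\ref{sel2} gives $|\alpha(s)|+\gamma^2\le3oc$. By~\eqref{eq:c} and~\eqref{eq:lambda}, the sum of $3oc$ over both stages is at most $3\lambda^{-2}(L+B)\le1/(2m)$. So~\eqref{eq:growth} gives~\ref{set2}. At the entries, \eqref{eq:update} gives $q(s)\ge p(s)(1-3oc)$. By induction, these values stay above $(1-\frac{\ell-1}{2m})(1-\frac1{2m})/r\ge(1-\frac{\ell}{2m})/r>\gamma$, and $\pi_\gamma$ leaves them unchanged. This gives~\ref{set3}, so the generation at the end of Stage~2 is $\ell$-settled.

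In particular, some generation $t\le K^3-1$ is $(m-1)$-settled. A sample from $p_t$ has table $w$ with probability at least $(1-b_{m-1})o_ma_m\ge\gamma/(4r)$. By~\ref{top}, each member of $P_{t+1}$ has table $w$ with probability at least $\gamma/(8r)>\gamma^3$. Hence $P_{t+1}$ contains such a genome, and $\TA\le\mu\tau K^3$. If $k=m$, then we also reach an $m$-settled generation, in which a sample has table $w$ with probability at least $1-\lambda^{-2}=1-K^{-1/5}$. Only the two claims remain to be proved.

\begin{proof}[Proof of Claim~\ref{clm:repair}]
The case $\ell=0$ is trivial. Let $s$ be an incorrect symbol at a locus in the first $\ell$ levels, and condition on $x$ having $s$. If switch $\ell+1$ of $x$ is off (or $\ell=m$), then $\overline{x}$ has length at most $\ell$ and differs from $w^\ell$. Also, $\overline{y}=w^\ell$ with probability at least $1-b_\ell-o_{\ell+1}$. When both of these occur, $D(\overline{x},\overline{y})\le-1/2$ by~\ref{ladder}. Hence
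\[
\alpha(s)\le-\tfrac12+\tfrac32(b_\ell+2o_{\ell+1})\le-\tfrac13+3o_{\ell+1}.
\]
By Lemma~\ref{lm:margin}, $p'(s)\le q(s)+\gamma$. Summing over the at most $2mK$ incorrect symbols and using~\eqref{eq:update}, we obtain
\[
b_\ell'\le b_\ell\bigl(\tfrac23+3o_{\ell+1}+\gamma^2\bigr)+2m/K.
\]
The claim follows because $2m/K\le\lambda^{-2}/100$.
\renewcommand{\qedsymbol}{$\boxdot$}
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:potential}]
Write $o=o_\ell$ and $a=a_\ell$. Let $\xi$ be a symbol drawn from the current distribution at entry $\ell$, and define
\[
M=D(w^\ell,w^{\ell-1}),\qquad \overline{M}=\E[D(w^{\ell-1}\xi,w^{\ell-1})],\qquad R=\E[D(w^\ell,w^{\ell-1}\xi)].
\]
All three lie in $[-1,1]$, and~\ref{ladder} gives $M\ge1/2$ and $R\ge(1-a)/2$. Put
\[
z=o\bigl[(1-o)(M-\overline{M})+oR\bigr].
\]
Then $-\frac18\le-\frac12o(1-o)\le z\le o(2-o)\le1$. Moreover, the unknown term $\overline{M}$ cancels in
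\[
z+o(1-o)\overline{M}=o\bigl[(1-o)M+oR\bigr]\ge\tfrac12o(1-oa).
\]
Since $\max\{-z,0\}\le\frac12o(1-oa)$, Lemma~\ref{lm:log} yields
\begin{equation}\label{eq:ideal}
\tfrac32\log(1+z)+o(1-o)\overline{M}\ge\tfrac16o(1-oa)\ge o/120.
\end{equation}
We now show that the left side of~\eqref{eq:ideal} is a lower bound for $\Phi_\ell'-\Phi_\ell$, up to an error of $41o/\lambda$.

Call a genome \emph{clean} if its first $\ell-1$ levels are correct and its switch $\ell+1$, if there is one, is off. The event that both $x$ and $y$ are clean is independent of their loci at level $\ell$, and has probability at least $1-2/\lambda$. A clean sample has table $w^{\ell-1}$ with probability $1-o$, and otherwise its table is distributed as $w^{\ell-1}\xi$. Two independent tables of the latter kind have expected advantage zero.

\emph{The switch.} Given that $x$ and $y$ are clean and that switch $\ell$ of $x$ is on, the expectation of $D(\overline{x},\overline{y})$ is $(1-o)\overline{M}$. So the symbol $0$ at this switch has $\alpha(0)\ge(1-o)\overline{M}-4/\lambda$. At this locus, $\beta^-\le1/K$ and $q(0)\le3o$. Lemma~\ref{lm:margin} and~\eqref{eq:update} therefore give
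\begin{equation}\label{eq:switch}
o'\ge q(0)-6o/K\ge o+o(1-o)\overline{M}-5o/\lambda.
\end{equation}

\emph{The entry.} Apply~\eqref{eq:overwrite} with $s=w_\ell$. The difference inside the expectation lies in $[-2,2]$, and vanishes unless switch $\ell$ of $x$ is on. Given that it is on and that $x$ and $y$ are clean, the difference has expectation $z/o$. Hence $\alpha(w_\ell)\ge z-8o/\lambda$. As $\gamma^2\le o/\lambda$, it follows from~\eqref{eq:update} that $q(w_\ell)\ge a(1+z-9o/\lambda)$.

By~\ref{sel2} and~\eqref{eq:update}, every symbol $s$ at this entry has $q(s)\ge\gamma(1-3o)$, and so $\beta^-\le3r\gamma o\le o/(2\lambda)$. Using Lemma~\ref{lm:margin} and $1+z\ge7/8$, we obtain $a'\ge a(1+z)(1-12o/\lambda)$. Thus
\begin{equation}\label{eq:entry}
\log a'\ge\log a+\log(1+z)-24o/\lambda.
\end{equation}
Combining~\eqref{eq:ideal}, \eqref{eq:switch} and~\eqref{eq:entry} gives $\Phi_\ell'-\Phi_\ell\ge o/120-41o/\lambda\ge o/200$.
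\renewcommand{\qedsymbol}{$\boxdot$}
\end{proof}
This completes the proof of the theorem.
\end{proof}

For games, the hypotheses of Theorem~\ref{thm:main} reduce to a bound on exposure.

\begin{corollary}\label{cor:games}
Let $G$ be an impartial game with a layered representation. Let $\mathcal{A}$ use $K=\lceil(mr)^C\rceil$, $\gamma=K^{-2}$ and $\mu=K^{14}$, and suppose that one of the following holds.
\begin{enumerate}[label={\upshape\bfseries E\arabic*}]
\item\label{single} $\delta\ge1/2$, $\tau=1$ and $\eta=0$.
\item\label{majority} $\delta>0$, $\tau\ge3/\delta^2$ and $\eta=0$.
\item\label{handicap} $\delta_=>0$, $\tau\ge3/\delta_=^2$ and $\eta\ge\sqrt{3\tau}$.
\end{enumerate}
Then $\prob[\TA>K^{17}\tau]\le e^{-K}$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lm:exposure}, $w$ wins each game against any table with probability at least $1/2$, and the handicap is never awarded against it. This gives~\ref{top}. For~\ref{ladder}, let $\ell\in[m-1]$ and let $u\ne w^\ell$ have $|u|\le\ell$. Under~\ref{single}, Lemma~\ref{lm:exposure} gives $D(w^\ell,u)\ge1/2$ directly.

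Otherwise, let $X$ be the number of games of the match won by $w^\ell$ minus the number lost. Then $\E[X]\ge\tau e_\ell(u)$, and Theorem~\ref{thm:hoeffding} shows that $X>\E[X]-\sqrt{3\tau}$ with probability at least $1-e^{-3/2}>3/4$. Under~\ref{majority}, and under~\ref{handicap} when $|u|=\ell$, this event implies $X>0$. Under~\ref{handicap} when $|u|<\ell$, it implies $X+\eta>0$. In every case $D(w^\ell,u)\ge1/2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Applications}\label{sect:applications}

Throughout this section, $\mathcal{A}$ is described by Algorithm~\ref{alg:umda} with the parameters of Corollary~\ref{cor:games}, and all implied constants are absolute.

\subsection{Coin-turning games and sums of games}\label{sect:coins}

A \emph{coin-turning game} on $m$ coins is specified by giving, for each $i\in[m]$, a non-empty family $F_i$ of subsets of $[i-1]$. A position is the set $v\subseteq[m]$ of heads, so there are $n=2^m$ positions. A move chooses $i\in v$ and $O\in F_i$, and flips the coins in $O\cup\{i\}$. By the standard theory of these games~\cite[Chapter~14]{BCG},
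\[
h(v)=\bigoplus_{i\in v}w_i,\qquad\text{where $w_i=h(\{i\})\le|F_i|$.}
\]
Let $\Delta=\max_i|F_i|$, and let $N$ be the least power of two greater than $\Delta$.

This class is very broad. A sum of arbitrary impartial games is contained in the coin-turning game that has one coin for each non-sink position of each component, numbered so that options come first. An octal game such as Kayles has the same heap values as a coin-turning game with one coin for each heap size that admits a move, since equal heaps cancel.

The value of a position is determined by the outcomes of its sums with Nim heaps, so we train on such sums. The positions of the \emph{training game} are the pairs $(v,y)$, where $y\in\{0,\ldots,N\}$ is the size of one additional Nim heap. The position $(v,y)$ is losing exactly when $h(v)=y$. Play starts from $(v,N)$ with $v$ uniformly random. We take
\[
V_\ell=\{(v,y):v\subseteq[\ell]\},\qquad\Sigma_i=\{0,\ldots,N-1\}.
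\]
A table $u$ marks the positions $(v,u(v))$ with $v\subseteq[|u|]$, where $u(v)=\bigoplus_{i\in v}u_i$. The default move turns the rightmost head $i$, using a uniformly random $O\in F_i$, and removes the heap if there are no heads. This is a layered representation with target $w=(w_1,\ldots,w_m)$. Knowing $w$ gives perfect play from every position of the original game, and in any sum of such positions.

\begin{proposition}\label{prop:coins}
For every coin-turning game, this representation has $\delta\ge1/2$. Thus, with one game per tournament, $\TA\le(2m\Delta)^{O(1)}$ with probability at least $1-e^{-m}$.
\end{proposition}
\begin{proof}
Fix $\ell\in[m]$. No position $(v,N)$ is losing or marked, as all nim-sums involved are less than $N$. Hence the $\ell$-gateway is the first position $(v,N)$ on the default line with $v\subseteq[\ell]$. The moves made before it do not depend on the initial state of the first $\ell$ coins. They flip a set of these coins that is independent of that state, and so $v$ is a uniformly random subset of $[\ell]$.

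If $|u|=\ell$ and $u\ne w^\ell$, then $u$ moves to its only marked option $(v,u(v))$. This is winning when $u(v)\ne h(v)$. If $u_i\ne w_i$, then at least one of $v$ and $v\sd\{i\}$ has this property, and so $e_\ell(u)\ge1/2$. If $|u|<\ell$, then with probability $1/2$ we have $\ell\in v$. In that case $u$ has no marked option, and its default move leads to a winning position $(v',N)\in V_\ell$. Again $e_\ell(u)\ge1/2$. The result follows from Corollary~\ref{cor:games} under~\ref{single}, with $r=N\le2\Delta$.
\end{proof}

The proof includes $\ell=m$, so the last part of Theorem~\ref{thm:main} shows that almost the whole population comes to play perfectly. Note also that wrong entries are not weeded out by their predecessors. For any symbol $s$, the table $w^{\ell-1}s$ defeats $w^{\ell-1}$ whenever the latter is to move at an $\ell$-gateway containing coin $\ell$, and the player to move wins at every other $\ell$-gateway. So a wrong guess wins at least half of its games against the correct shorter table. It is eliminated only through competition with $w^\ell$.

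One might expect a perfect opponent to be a better teacher than an evolving one. The next result shows that it can be exponentially worse. Let $\mathcal{G}_m$ be the family of $2^{m-1}$ coin-turning games in which $F_1=\{\emptyset\}$ and every other $F_i$ is either $\{\emptyset\}$ or $\{\{1\}\}$. Here $N=2$, and Proposition~\ref{prop:coins} gives a runtime of $(\log n)^{O(1)}$.

\begin{proposition}\label{prop:teacher}
Let $G$ be drawn uniformly from $\mathcal{G}_m$. Consider any algorithm that is not told $G$ and adaptively submits tables. Each submitted table plays one training game against $w$, and the algorithm observes who moved first and who won. Then the probability that $w$ is among the first $t$ tables submitted is at most $3t/n$.
\end{proposition}
\begin{proof}
We have $w_1=1$, and $w_2,\ldots,w_m$ are independent uniform bits. Let $u$ be a table of length $\ell$. If $u$ moves second, it loses. If $u$ moves first from $(v,2)$, it loses unless $v\subseteq[\ell]$ and $u(v)=h(v)$. In that remaining case it wins, because every later move switches the value of the position between $0$ and $1$. So, moving first, $u$ wins with probability $2^{\ell-m}$ if $u=w^\ell$, and with probability $2^{\ell-m-1}$ otherwise.

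Compare this with a simulated run in which a table of length $\ell$ always loses when moving second and always wins with probability $2^{\ell-m-1}$ when moving first. The simulated run is independent of $G$, so a table of length $\ell$ submitted in it equals $w^\ell$ with probability at most $2^{1-\ell}$. The two runs can therefore be coupled so that they first differ at any given game with probability at most $2^{1-\ell}\cdot2^{\ell-m-1}=2^{-m}$. The simulated run submits $w$ among its first $t$ tables with probability at most $t2^{1-m}$. Adding the two contributions gives $3t2^{-m}$.
\end{proof}

\subsection{Turning Turtles}\label{sect:turtles}

$\textsc{TurningTurtles}_d$ is the coin-turning game on $d$ coins in which $F_i$ consists of the empty set and the singletons in $[i-1]$. Thus $n=2^d$ and $h(\{i\})=i$. As in~\cite{BL-general}, play starts with all coins showing heads. No heap is added, and the default move is a uniformly random legal move. There are at most $d^2$ legal moves at any position.

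Assume $d\ge11$, and choose $m$ so that $d-3(m-1)\in\{8,9,10\}$. Each level $\ell<m$ covers the coins $3\ell-2$, $3\ell-1$ and $3\ell$, and level $m$ covers the remaining coins. The set $V_\ell$ consists of the positions whose heads are all covered by the first $\ell$ levels. An entry assigns to each coin $i$ that it covers a value $u(i)\in\{0,\ldots,i\}$, so $r\le(d+1)^{10}$. This range comes from the general bound $h(\{i\})\le|F_i|$, and UMDA treats all symbols of an entry alike. A table $u$ marks $v\in V_{|u|}$ if $\bigoplus_{i\in v}u(i)=0$. The target has $w(i)=i$ and plays perfectly at every position.

\begin{proposition}\label{prop:turtles}
This representation of $\emph{\textsc{TurningTurtles}}_d$ has $\delta\ge d^{-16}$. Thus, with matches of $O(d^{32})$ games and no handicap, $\TA\le(\log n)^{O(1)}$ with probability at least $1-1/n$.
\end{proposition}
\begin{proof}
Fix $\ell<m$ and a table $u\ne w^\ell$ with $|u|\le\ell$. Let $k=3\ell$, and call a coin \emph{low} if it lies in $[k]$ and \emph{high} otherwise. There are at least $8$ high heads initially, and a move lowers their number by at most two. So the default line has a first position with $8$ or $9$ high heads. Condition on the line up to this position, and let $J_0$ be its set of low heads.

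Let $J\subseteq[k]$ satisfy $|J\sd J_0|\le5$ and $h(J)\le k$. In five or six moves, each turning one high head and possibly flipping a low coin, we can reach a position with low heads $J$ and three high heads. One more move turns two of these, leaving a position $z$ with one high head. The default line continues in this way with probability at least $d^{-14}$. The options of $z$ in $V_\ell$ are $J$ and the sets $J\sd\{i\}$ with $i\in[k]$, and exactly one of them is losing. Every earlier position has at least three high heads, and so has no option in $V_\ell$. Hence $z$ is the $\ell$-gateway. It now suffices to choose $J$ so that $u$ moves from $z$ to a winning position in $V_\ell$ with probability at least $d^{-2}$.

Let $2^j\le k<2^{j+1}$. Since $h(J_0)<2^{j+1}$, we can obtain a losing position $J_1\subseteq[k]$ from $J_0$ by flipping at most two coins, namely $2^j$ and a smaller one.

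\textbf{Case 1: $u$ does not mark $J_1$, or $|u|<\ell$.} If $u$ does not mark $J_1$, take $J=J_1$. Otherwise $|u|<\ell$ and so $k\notin J_1$. As $k$ is a multiple of $3$, it is not a power of two, and we take $J=J_1\sd\{k,2^j,k-2^j\}$, which contains $k$. Either way, $J$ is losing and unmarked. So every marked option of $z$ is a winning position in $V_\ell$. If there is none, then the default move leads to the winning position $J\sd\{1\}$ with probability at least $d^{-2}$.

\textbf{Case 2: $u$ marks $J_1$ and $|u|=\ell$.} Let $i$ be the least coin with $u(i)\ne i$, and let $a=u(i)<i$. Take $J=J_1\sd\{a\}$ if $a\ge1$, and $J=J_1$ if $a=0$. Then $h(J)=a\le k$, and the values that $u$ assigns to $J$ also have nim-sum $a$. So $u$ marks $J\sd\{i\}$, which has value $a\oplus i\ne0$. It moves there with probability at least $d^{-2}$.

Thus $\delta\ge d^{-16}$, and the result follows from Corollary~\ref{cor:games} under~\ref{majority}.
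\end{proof}

\subsection{Nim without nim-addition}\label{sect:nim}

The representations so far have had the operation $\oplus$ built in. Our last example shows that it can be learned. We play Nim from $k\ge4$ heaps of size $d\ge2$, where a move reduces one heap. A position is a multiset of heap sizes, and heaps of size $0$ are ignored. The default move chooses a non-empty heap uniformly at random and gives it a uniformly random smaller size.

A table is a list of rules for replacing two heaps by one. The levels are the pairs $(c,b)$ with $1\le b\le c<d$, in lexicographic order, and the entry $u(c,b)$ lies in $\{0,\ldots,b-1\}\cup\{*\}$. Thus $m<d^2$ and $r\le d$. The set $V_0$ contains only the empty position. For $\ell\ge1$, the set $V_\ell$ consists of the positions whose two largest heaps, padded with zeros if necessary, form a pair that is lexicographically at most the $\ell$th level. These sets are closed.

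To evaluate a position in $V_{|u|}$, the table repeatedly replaces the two largest heaps $c\ge b$ by one heap of size $u(c,b)$. This keeps the position in $V_{|u|}$. The process stops when it meets the symbol $*$ or when fewer than two heaps remain, and the position is marked if no heaps remain.

Let $w(c,b)=c\oplus b$ if $c$ and $b$ have the same number of binary digits, and let $w(c,b)=*$ otherwise. In the first case $c\oplus b<b$, and the replacement preserves the nim-sum. In the second case, $c$ is the only heap with a $1$ in its leading binary place, so the nim-sum is not zero. By Bouton's theorem~\cite{B}, the losing positions are those of nim-sum zero, and so $w$ is a target. It plays perfectly at every Nim position whose heaps are smaller than $d$, however many heaps there are.

\begin{proposition}\label{prop:nim}
This representation of Nim has $\delta_=\ge\frac12(2kd)^{-8}(4d)^{-4}$. Thus, with matches of $(kd)^{O(1)}$ games and a handicap of $\Theta(\sqrt{\tau})$, we have $\TA\le(kd)^{O(1)}$ with probability at least $1-e^{-d}$.
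\end{proposition}
\begin{proof}
Generate the default line by giving each heap an independent Poisson clock of rate $1$ and reducing a non-empty heap whenever its clock rings. Each reduction at least halves the expected size, so a heap has expected size at most $de^{-t/2}$ at time $t$. Fix four of the heaps and let $t=2\log(2kd)$. By Markov's inequality, all the other heaps are empty at time $t$ with probability at least $1/2$. Independently, the four heaps are untouched with probability $e^{-4t}=(2kd)^{-8}$. From four heaps of size $d$, three further default moves reach any prescribed position $z=\{d,y_1,y_2,y_3\}$, where $0\le y_i<d$, with probability at least $(4d)^{-3}$. Every position before $z$ has at least two heaps of size $d$, and so has no option in $V_m$. The options of $z$ in $V_m$ are those that reduce the heap of size $d$, and at most one of them is losing.

Now let $|u|=\ell$ and $u\ne w^\ell$, and let $(c,b)$ be the first level at which $u$ and $w$ differ. In particular, $u$ evaluates correctly every position whose heaps are all smaller than $c$. It suffices to choose $z$ so that it has a losing option in $V_\ell$, and so that $u$ moves from it to a winning position in $V_\ell$ with probability at least $1/(4d)$.

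\textbf{Case 1: $w(c,b)=a\ne*$.} Take $z=\{d,c,b,a\}$, which has the losing option $\{c,b,a\}\in V_\ell$. When $u$ evaluates this option, it either meets $*$ or obtains $\{u(c,b),a\}$, which it correctly leaves unmarked. So every marked option of $z$ is winning. If there is none, the default move leads to the winning position $\{c,b,a,1\}\in V_\ell$ with probability at least $1/(4d)$.

\textbf{Case 2: $w(c,b)=*$.} Let $a=u(c,b)<b$, and take $z=\{d,b,a\}$. As $b$ has fewer binary digits than $c$, we have $a\oplus b<c$ and $b<c$. So $z$ has the losing option $\{a\oplus b,b,a\}\in V_\ell$. Its option $\{c,b,a\}\in V_\ell$ is winning, but $u$ reduces it to $\{a,a\}$ and therefore marks it. Hence $u$ moves there with probability at least $1/d$.

This proves the bound on $\delta_=$, and the result follows from Corollary~\ref{cor:games} under~\ref{handicap}.
\end{proof}

The handicap is needed in this argument because an entry $w(c,b)=*$ marks no new positions, and so gives no advantage over the preceding prefix. It has no effect on matches between tables of equal length.

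\section{Concluding remarks}

We have shown that a standard coevolutionary algorithm can find perfect compact strategies for games with exponentially many positions. The proof suggests a design principle. Wrong extensions of a strategy may be rewarded, and may damage what has already been learned. That damage stays bounded if strategies grow slowly enough for rival extensions to compete with one another before they are built upon. In our setting the delay comes from switches that are rarely on, and it lasts long enough without any external schedule.

The main quantitative weakness is the exponent in Theorem~\ref{thm:main}, which comes from allowing arbitrary outcomes in all matches not covered by~\ref{ladder} and~\ref{top}. A purpose-built procedure that fixes one entry at a time would need only $O(mr\log(mr))$ matches, and it would be interesting to know how close UMDA can come to this. We also do not know whether UMDA succeeds on Turning Turtles when every table has full length from the outset.

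Finally, our representations come with an ordering of their entries that respects the endgames of $G$. Such an ordering is evident for heap games, but we know of no compact layered representation for Chomp, the other game for which~\cite{BL-general} gives a quasipolynomial bound. A natural next step is to analyse algorithms that must discover the layers as well as the entries, as genetic programming would have to do.

\appendix

\section{Preliminary results}

We record two inequalities used in Section~\ref{sect:main}. The first is due to Hoeffding~\cite{H}.

\begin{theorem}\label{thm:hoeffding}
Let $X$ be a sum of $k$ independent random variables, each taking values in an interval of length $I$. For any $y>0$, each of the events $X\ge\E[X]+y$ and $X\le\E[X]-y$ has probability at most $\exp(-2y^2/(kI^2))$.
\end{theorem}

\begin{lemma}\label{lm:log}
If $-\frac18\le z\le1$, then $\frac32\log(1+z)\ge z-\frac23\max\{-z,0\}$.
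\end{lemma}
\begin{proof}
The left side is concave, and the right side is linear on each of $[-\frac18,0]$ and $[0,1]$. It is therefore enough to check the endpoints. Both sides vanish at $0$, while $\frac32\log\frac78>-0.201>-\frac5{24}$ and $\frac32\log2>1$.
\end{proof}

\end{document}
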